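# Second order conditions for strong optimality of discontinuous controls in a nonlinear elliptic boundary control problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Second order conditions for the control of semilinear elliptic equations have been studied for three decades. Casas, Tröltzsch and Unger [7] considered a control acting in a nonlinear Neumann condition. They proved that coercivity of the second derivative of the Lagrange function, off a strongly active set, implies quadratic growth in an $L_\infty$-neighbourhood. As they pointed out, such a neighbourhood does not allow a jump of the control to move. They reached $L_p$-neighbourhoods when the control enters the equation linearly and the cost quadratically. Conditions without a gap were later obtained by Bonnans [4] and by Casas and Tröltzsch [6]. For distributed controls, Bayen, Bonnans and Silva [3] characterized quadratic growth in the *strong* sense, that is, among all controls whose states are uniformly close to the reference state. Their condition includes uniform quadratic growth of the Hamiltonian, which rules out jumps if the data are continuous.

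For ordinary differential equations, jumps are covered by the theory of broken extremals; see Milyutin and Osmolovskii [15] and also [1]. For elliptic equations, the closest results known to us are the bang-bang conditions of Casas, Wachsmuth and Wachsmuth [8] and the no-gap conditions of Christof and Wachsmuth [10], continued in [19], [20]. A shape calculus approach is given in [9]. These results need the second order term to be $O(\varepsilon^2)$, at least from below, when a jump is displaced by $\varepsilon$. For boundary controls this fails as soon as the Neumann data of both the state and the adjoint state jump. The first order term is then of size $\varepsilon^2\log(1/\varepsilon)$, and the second order term is negative and of the same size.

In this paper we show that the two divergences cancel, and we compute the quadratic form that remains. Positivity of this form, together with a pointwise condition on the Hamiltonian, is necessary and sufficient for quadratic growth in the strong sense (Theorem 2). The control may enter nonlinearly, and the dimension is arbitrary. We assume that the boundary is smooth and that the jump set is a closed Lipschitz hypersurface of it, possibly empty. At each jump the Hamiltonian must have exactly two nondegenerate minimizers, or the data must be affine in the control. Growth is measured by a functional that dominates $\|u-u_0\|_{L_1}^2$ and equals $\|u-u_0\|^2_{L_2}$ if the jump set is empty. For smooth domains, the sufficiency theorems of [7] follow as special cases. In the plane we also show that, under a nondegeneracy and sign condition on the Hamiltonian, the assumed structure of the jump set follows from optimality (Theorem 4).

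Several ideas are borrowed. The growth functional and the splitting of a perturbation into a small and a large part are modelled on [15] and [3]. The double integral in our form is familiar from second variations of nonlocal perimeters [13]. Inequality (23) is a version of the minimality of half-spaces for such perimeters [5], [16], and the proof of Theorem 3 adapts the translation argument of [11]. Related bang-bang and free boundary questions are studied in [2], [12], [14].

## 2 Formulation of the optimal control problem

The problem is to minimize

$$F(u)=\int_\Omega\varphi(x,w)\,dx+\int_\Gamma\psi(x,w,u)\,dS \tag{1}$$

subject to

$$-\Delta w+w=0\ \text{ in }\Omega,\qquad \frac{\partial w}{\partial n}=b(x,w,u)\ \text{ on }\Gamma, \tag{2}$$

$$u\in\mathcal U^{ad}=\{u\in L_\infty(\Gamma)\mid u(x)\in U(x):=[u_a(x),u_b(x)]\text{ a.e.}\}. \tag{3}$$

Two assumptions are in force throughout.

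**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$-boundary $\Gamma$. The bounds $u_a\le u_b$ belong to $L_\infty(\Gamma)$.

**(A2)** The functions $\varphi,\psi,b$ are measurable in $x$ and twice differentiable in $(w,u)$. They and these derivatives are bounded and Lipschitz in $(w,u)$ on bounded sets, uniformly in $x$. Moreover, $b_w\le0$.

Each $u\in\mathcal U^{ad}$ has a unique weak solution $w_u$, which lies in $W^1_p(\Omega)$ for all $p<\infty$. The map $u\mapsto w_u$ is Lipschitz on $\mathcal U^{ad}$ from $L_2(\Gamma)$ to $W_2^1(\Omega)$, and from $L_p(\Gamma)$ to $C(\overline\Omega)$ if $p>n$; see [7] and [18, Chapter 4].

We fix $u_0\in\mathcal U^{ad}$ with state $w_0$. The letters $c,C$ denote positive constants, and $\|\cdot\|$ is the norm of $L_2(\Gamma)$.

**Definition 1** *An $L_1$-neighbourhood of $u_0$ is a set $\{u\in\mathcal U^{ad}\mid\|u-u_0\|_{L_1(\Gamma)}\le\rho\}$ with $\rho>0$. A strong neighbourhood is a set $\{u\in\mathcal U^{ad}\mid\|w_u-w_0\|_{C(\overline\Omega)}\le\rho\}$.*

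Since $\mathcal U^{ad}$ is bounded, all $L_p$-norms with $p<\infty$ lead to the same notion of local optimality. Every strong neighbourhood contains an $L_1$-neighbourhood.

The adjoint state $y_0$ solves $-\Delta y_0+y_0=\varphi_w$, $\partial y_0/\partial n=b_wy_0+\psi_w$. Derivatives written without arguments are taken at $(x,w_0,u_0)$. The Hamiltonian and its excess are

$$H(x,u)=\psi(x,w_0(x),u)+y_0(x)\,b(x,w_0(x),u),\qquad e(x,u)=H(x,u)-H(x,u_0(x)).$$

The functions $H_w,H_{wu},\dots$ are formed in the same way from the partial derivatives of $\psi$ and $b$.

We identify $h\in L_2(\Gamma)$ with the solution of $-\Delta h+h=0$ having these boundary values, so that $\|h\|_{L_2(\Omega)}\le C\|h\|$. Let $G$ be the Neumann-to-Dirichlet operator $\partial h/\partial n\mapsto h$. Put $k(r)=r^{2-n}$ if $n\ge3$, and $k(r)=\log(2+1/r)$ if $n=2$.

**Lemma 1** *Let $X$ be a smooth tangential vector field on $\Gamma$ with flow $\Phi_\tau$.*

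*(i) $G$ and $XG-GX$ are bounded from $L_p(\Gamma)$ to $W^1_p(\Gamma)$ for $1<p<\infty$, and $\|f\|_{-1}:=\|Gf\|$ is an equivalent norm on $W_2^{-1}(\Gamma)$.*

*(ii) $G$ has a symmetric kernel, smooth off the diagonal. For $|\tau|\le1$,*

$$c\,k(|x-x'|)\le G(x,x')\le C\,k(|x-x'|),\qquad |G(\Phi_\tau x,\Phi_\tau x')-G(x,x')|\le C|\tau|\,G(x,x'). \tag{4}$$

*(iii) If $-C\le d\le0$ on $\Gamma$ and $f\in L_2(\Gamma)$, then $h=f+G(dh)$ has a unique solution, and $\|h\|\le C\|f\|$ uniformly in $d$.*

**Proof:** $G$ is an invertible self-adjoint classical pseudodifferential operator of order $-1$ with principal symbol $|\xi|^{-1}$. Hence $XG-GX$ also has order $-1$. Such operators map $L_p$ to $W_p^1$ and have kernels bounded by $Ck$, and the kernel of $G$ is asymptotic to a positive multiple of $k$ at the diagonal [17, Chapters 7 and 13]. Off the diagonal it is positive by Hopf's lemma.

The kernel of $XG-GX$ is $(X_x+X_{x'})G+G\operatorname{div}X(x')$. Therefore $|(X_x+X_{x'})G|\le CG$, and Gronwall's lemma completes (4).

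In (iii), $h_1=h-f$ has to satisfy the Robin condition $\partial h_1/\partial n-dh_1=df$. The Lax–Milgram lemma applies. □

For $u\in\mathcal U^{ad}$ we write $\delta b=b(\cdot,w_0,u)-b(\cdot,w_0,u_0)$ and $\delta H_w=H_w(\cdot,u)-H_w(\cdot,u_0)$.

**Lemma 2** *The difference $h=w_u-w_0$ satisfies*

$$h=G(\delta b+d_uh),\qquad d_u=\int_0^1b_w(\cdot,w_0+\tau h,u)\,d\tau,\qquad\|h\|\le C\|\delta b\|_{-1}. \tag{5}$$

*Uniformly in $u\in\mathcal U^{ad}$,*

$$F(u)-F(u_0)=\int_\Gamma\Big(e(\cdot,u)+\delta H_w\,h+\tfrac12H_{ww}(\cdot,u)h^2\Big)dS+\tfrac12\int_\Omega\varphi_{ww}h^2dx+O\big(\|h\|_{C(\overline\Omega)}\|h\|^2\big), \tag{6}$$

$$F(u)-F(u_0)=\int_\Gamma\big(e(\cdot,u)+\delta H_w\,G\delta b\big)\,dS+O\big(\|\delta b\|_{-1}^2+\|\delta H_w\|_{-1}^2\big). \tag{7}$$

**Proof:** Subtracting the state equations and using Lemma 1(iii) gives (5). Next, add to $F(u)$ the weak form of (2) tested with $y_0$, and expand in $w$ alone. The adjoint equation cancels all linear terms except $\int\delta H_wh$. This is (6). Finally, (7) follows from (5), (6) and $|\int\delta H_w\,G(d_uh)|\le C\|\delta H_w\|_{-1}\|h\|$. □

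**Corollary 1** *Let $\hat u\in\mathcal U^{ad}$. Let $u^\rho$ equal $\hat u$ on the ball $O_\rho\subset\Gamma$ about $x$, and $u_0$ elsewhere. For almost every $x$, $(F(u^\rho)-F(u_0))/|O_\rho|\to e(x,\hat u(x))$ as $\rho\to0$.*

**Proof:** After division by $|O_\rho|^{1/2}$, both $\delta b$ and $\delta H_w$ tend weakly to zero in $L_2(\Gamma)$, hence strongly in $W_2^{-1}(\Gamma)$. Now use (7) at a Lebesgue point. □

Taking $\hat u=u_a+\theta(u_b-u_a)$ with rational $\theta\in[0,1]$, we recover the minimum principle. Every $L_1$-locally optimal control satisfies

$$e(x,u)\ge0\quad\text{for all }u\in U(x)\text{ and almost all }x\in\Gamma. \tag{8}$$

## 3 Motivation of a second order condition at jumps

This section is formal, and no proof depends on it. Suppose that $u_0$ jumps from $u^-$ to $u^+$ across a hypersurface $\Sigma\subset\Gamma$ with normal coordinate $t$. Let $\beta$ and $\eta$ be the jumps of $b$ and $H_w$, and let $\sigma=H(\cdot,u^-)-H(\cdot,u^+)$ be the switching function. If we move the jump to $t=-\varepsilon\zeta(s)$, the integral in (7) should be close to $\varepsilon^2/2$ times

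$$\int_\Sigma\partial_t\sigma\,\zeta^2\,ds+2\int_\Sigma\!\int_\Sigma G(s,s')\eta(s)\beta(s')\zeta(s)\zeta(s')\,ds\,ds'. \tag{9}$$

Expressions of this kind appear in [10] and [15]. Here, however, neither term exists if $\beta\eta\ne0$. The kernel $G$ is not integrable over $\Sigma$. Moreover, the Neumann data of $w_0$ and $y_0$ jump, so their derivatives contain the potentials of $\beta$ and $\eta$ on $\Sigma$. We must expect

$$\partial_t\sigma=V-\eta\int_\Sigma G(\cdot,s')\beta(s')\,ds'-\beta\int_\Sigma G(\cdot,s')\eta(s')\,ds'$$

with a finite part $V$. Inserting this into (9) gives

$$\int_\Sigma V\zeta^2ds-\int_\Sigma\!\int_\Sigma G(s,s')\eta(s)\beta(s')\big(\zeta(s)-\zeta(s')\big)^2ds\,ds',$$

which is finite for Lipschitz $\zeta$. Two things have to be proved. The cancellation must leave no further term of order $\varepsilon^2$, and arbitrary measurable competitors must do no better than displacements of the jump.

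## 4 Second order necessary and sufficient optimality condition

A minimizer $\bar u$ of $H(x,\cdot)$ on $U(x)$ is called *nondegenerate* if $H_u(x,\bar u)\ne0$ or $H_{uu}(x,\bar u)>0$.

**Definition 2** *Suppose that, for $x$ near $x_0\in\Gamma$, the bounds $u_a<u_b$ are constant and $\varphi,\psi,b$ are locally $C^{2,1}$ in all variables. We call $x_0$ a switching point*

- *of type I, if $H(x_0,\cdot)$ has exactly two minimizers and both are nondegenerate;*
- *of type II, if $\psi$ and $b$ are affine in $u$ for $x$ near $x_0$ and $H(x_0,\cdot)$ is constant.*

Given two functions $u^\pm$, we use the notation

$$[u]=u^+-u^-,\quad\beta=b(\cdot,w_0,u^+)-b(\cdot,w_0,u^-),\quad\eta=H_w(\cdot,u^+)-H_w(\cdot,u^-),\quad\sigma=H(\cdot,u^-)-H(\cdot,u^+).$$

Let $H_X=X_x\psi+y_0X_xb$, where $X_x$ acts only on the explicit variable $x$.

**Lemma 3** *Near a switching point $x_0$ there are two branches $u^+\ne u^-$ with values in $U$, of class $W^1_p$ for all $p<\infty$, with $\sigma(x_0)=0$. For type II they are $u_a$ and $u_b$. For type I,*

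$$H(x,u)\ge H(x,\hat u)+c|u-\hat u|^2\quad\text{for }u\in U, \tag{10}$$

*where $\hat u$ is a value among $u^\pm(x)$ closest to $u$. In both cases $\beta,\eta,\sigma\in W^1_p$, and*

$$X\sigma=H_X(\cdot,u^-)-H_X(\cdot,u^+)-\eta\,Xw_0-\beta\,Xy_0. \tag{11}$$

**Proof:** On $\Gamma$ we have $w_0=G\,b(\cdot,w_0,u_0)$ and $y_0=GH_w+Y$, where $Y\in W_p^2(\Omega)\subset C^1(\overline\Omega)$ accounts for $\varphi_w$. Thus $w_0,y_0\in W^1_p(\Gamma)$, and type II follows from the chain rule.

For type I, regard $(x,w,y)$ as a parameter in $\psi+yb$. A minimizer with $H_u\neq0$ is an endpoint of $U$, and it remains a local minimizer with linear growth. Near a minimizer with $H_{uu}>0$ the function is uniformly convex in $u$, so its local minimizer is Lipschitz in the parameter. In either case the local minimal value is $C^1$, and its gradient is the partial gradient of $\psi+yb$. Substituting $(x,w_0(x),y_0(x))$ gives the branches, (11), and (10) for $u$ near $u^\pm$. For the remaining $u$, (10) follows by continuity from the strict inequality at $x_0$. □

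**Definition 3** *The control $u_0$ is a broken extremal with jump set $\Sigma$ if it satisfies (8) and the following conditions.*

*(i) $\Sigma\subset\Gamma$ is a compact hypersurface without boundary which is locally a Lipschitz graph. It is a finite set if $n=2$, and it may be empty. For the flow $\Phi_t$ of some smooth tangential field $X$, the map $(s,t)\mapsto\Phi_t(s)$ is bi-Lipschitz from $\Sigma\times[-t_0,t_0]$ onto a neighbourhood $N$ of $\Sigma$.*

*(ii) Every point of $\Sigma$ is a switching point. The branches can be labelled so that, near $\Sigma$, $u_0=u^+$ for $t>0$ and $u_0=u^-$ for $t<0$.*

Nothing beyond (8) is required of $u_0$ away from $\Sigma$. For the rest of this section $u_0$ is a broken extremal. We take $t_0<1$ so small that Lemma 3 and (ii) hold on a slightly larger tube. The type is constant on each component of $\Sigma$, so $N$ splits into $N_I$ and $N_{II}$.

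Points of $N$ are written $x=(s,t)$. On $\Sigma$ we use the measure $ds=|X\cdot\nu|\,d\mathcal H^{n-2}$, where $\nu$ is the unit normal of $\Sigma$ in $\Gamma$. As a measure on $\Gamma$ it is denoted by $\delta_\Sigma$. Then $dS=J\,ds\,dt$, where the Jacobian $J$ of the flow is Lipschitz and equals $1$ on $\Sigma$. Also $X1_{\{t>0\}}=\delta_\Sigma$.

Small balls of radius $r$ in $\Sigma$ have measure comparable to $r^{n-2}$. Hence, with $r=|s-s'|+|\tau|$ and $|\tau|\le2t_0$,

$$c\log(2+1/|\tau|)\le\int_\Sigma k(r)\,ds'\le C\log(2+1/|\tau|),\qquad\int_\Sigma r^{1/4}k(r)\,ds'\le C. \tag{12}$$

The one-dimensional Sobolev inequality along the flow lines gives

$$\int_\Sigma\max_t|f(s,t)|^2ds\le C\|f\|\,\|f\|_{W^1_2(\Gamma)}. \tag{13}$$

We put

$$\kappa=-\beta\eta,\qquad K(x,x')=-\tfrac12G(x,x')\big(\eta(x)\beta(x')+\eta(x')\beta(x)\big).$$

**Lemma 4** *The function $V=X\sigma-2\int_\Sigma K(\cdot,s')\,ds'$ extends continuously to $N$, and*

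$$\sigma(s,t)=\int_0^t\Big(V+2\int_\Sigma K(\cdot,s')\,ds'\Big)(s,\tau)\,d\tau. \tag{14}$$

*Moreover, $\kappa\ge0$ on $\Sigma$, and*

$$c\,\kappa(s)\log(1/|t|)-C\le\sigma(s,t)/t\le C\kappa(s)\log(1/|t|)+C.$$

**Proof:** Let $B=b(\cdot,w_0,u_0)$. Near $N$ we have $B=b(\cdot,w_0,u^-)+\beta1_{\{t>0\}}$. There the distribution $XB-\beta\delta_\Sigma$ is an $L_p$-function for every $p<\infty$. Now

$$Xw_0-G(\beta\delta_\Sigma)=G(XB-\beta\delta_\Sigma)+(XG-GX)B.$$

This is continuous on $N$, by Lemma 1(i) and the smoothness of the kernel off the diagonal. Likewise $Xy_0-G(\eta\delta_\Sigma)$ is continuous. By (11), so is $V$. Integration along the flow lines gives (14) for almost all $s$, and then for all $s$ by continuity.

The functions $\beta,\eta$ are Hölder continuous with exponent $1/2$. By (4) and (12), the integrand in (14) therefore equals $2\kappa(s)\int_\Sigma G((s,\tau),s')\,ds'+O(1)$, and the last integral is comparable to $\log(2+1/|\tau|)$. Since (8) implies $t\sigma\ge0$, the case $\kappa(s)<0$ is impossible. The bounds follow by integration. □

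We can now define the quadratic form. For $v\in L_2(\Gamma)$ and $\zeta\in L_2(\Sigma)$, the linearized equation is

$$h=G(\beta\zeta\delta_\Sigma)+h^r,\qquad h^r=G(b_wh+b_uv). \tag{15}$$

By (13) and Lemma 1 it has a unique solution $h\in L_2(\Gamma)$. Its regular part $h^r$ lies in $W_2^1(\Gamma)$ and so has a trace on $\Sigma$. Set

$$q(\zeta)=\int_\Sigma V\zeta^2ds+\iint_{s\ne s'}K(s,s')\big(\zeta(s)-\zeta(s')\big)^2ds\,ds', \tag{16}$$

$$\begin{aligned}Q_0(v,\zeta)&=\int_\Omega\varphi_{ww}h^2dx+\int_\Gamma(H_{ww}h^2+2H_{wu}hv)\,dS+2\int_\Sigma\eta\,\zeta\,h^r\,ds,\\ Q(v,\zeta)&=Q_0(v,\zeta)+\int_\Gamma H_{uu}v^2dS+q(\zeta).\end{aligned} \tag{17}$$

Since $\kappa\ge0$, we have $K(s,s')\ge-C|s-s'|^{1/2}k(|s-s'|)$. By (12), $q$ is well defined with values in $(-\infty,+\infty]$. If $\Sigma=\emptyset$, then $Q$ is the second derivative of the Lagrange function used in [7].

The critical cone is

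$$\mathcal C=\{v\in L_2(\Gamma)\mid v\ge0\text{ where }u_0=u_a,\ \ v\le0\text{ where }u_0=u_b,\ \ H_uv=0,\ \ v=0\text{ on }N_{II}\}.$$

Every $u\in\mathcal U^{ad}$ is split pointwise as

$$u-u_0=v+[u]z. \tag{18}$$

Outside $N$ we take $z=0$. On $N_{II}$ we take $v=0$. On $N_I$ we choose $z\in\{0,-\operatorname{sgn}t\}$ so that $u_0+[u]z$ is the branch closest to $u$, with $z=0$ in case of a tie. Then

$$e(\cdot,u)=-\sigma z+e^r,\qquad e^r:=H(\cdot,u)-H(\cdot,u_0+[u]z),$$

and $e^r\ge cv^2$ on $N$ by (10). Growth will be measured by

$$\gamma(u)=\int_\Gamma v^2\,dS+\int_N|t|\,|z|\,dS. \tag{19}$$

A measurable function $z$ on $N$ with $|z|\le1$ and $tz\le0$ will be called a *layer*. The function $z$ in (18) is one. We write $M(z)=\iint|t||z|\,ds\,dt$. A mass $m$ of density at most one on a half-line has first moment at least $m^2/2$. Hence

$$\Big(\int z\,dt\Big)^2\le2\int|t||z|\,dt,\qquad\Big(\int|z|\,dt\Big)^2\le4\int|t||z|\,dt. \tag{20}$$

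In particular, $\|u-u_0\|^2_{L_1(\Gamma)}\le C\gamma(u)$.

Let $\varepsilon_j\downarrow0$. We say that layers $z_j$ have the *profile* $\zeta$ if $M(z_j)\le C\varepsilon_j^2$ and $\varepsilon_j^{-1}\int z_j\,dt\rightharpoonup\zeta$ in $L_2(\Sigma)$. By (20), the first condition implies the second for a subsequence and some $\zeta$.

**Lemma 5** *Let $z_j$ have the profile $\zeta$, and let $a\in C(N)$. Then $\varepsilon_j^{-1}az_j\to a\zeta\delta_\Sigma$ weakly-star as measures and strongly in $W_2^{-1}(\Gamma)$.*

**Proof:** By (20), $z_j/\varepsilon_j$ is bounded in $L_2(\Sigma;L_1(-t_0,t_0))$. Replacing a Lipschitz test function $f(s,t)$ by $f(s,0)$ causes an error $O(M(z_j)/\varepsilon_j)$, which tends to zero. This proves the first claim. By (13) and Rellich's theorem, restriction from $W^1_2(\Gamma)$ to $L_2(\Sigma;C[-t_0,t_0])$ is compact. Its adjoint is compact too, which gives the second claim. □

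The next lemma makes the cancellation of Section 3 precise. It concerns

$$E(z)=-\int\sigma z\,dS-\iint K(x,x')z(x)z(x')\,dS\,dS'.$$

**Lemma 6** *(i) Suppose that $|\sigma|\ge c|t|$ on $N$, and let $z_j$ have the profile $\zeta$. Then*

$$\liminf\varepsilon_j^{-2}E(z_j)\ge\tfrac12q(\zeta).$$

*If $\zeta=0$, then $E(z_j)\ge c_0M(z_j)-o(\varepsilon_j^2)$ with some $c_0>0$.*

*(ii) Let $q(\zeta)<\infty$, and let $\zeta_\varepsilon$ be $\zeta$ truncated at $\pm\varepsilon^{-1/2}$. Put $z_\varepsilon(s,t)=\operatorname{sgn}\zeta(s)$ for $t$ between $0$ and $-\varepsilon\zeta_\varepsilon(s)$, and $z_\varepsilon=0$ otherwise. Then $z_\varepsilon$ has the profile $\zeta$, and $\varepsilon^{-2}E(z_\varepsilon)\to\frac12q(\zeta)$.*

**Proof:** In this proof $x=(s,t)$, $x'=(s',t')$ and $dx=ds\,dt$. The quantity $r=|s-s'|+|t-t'|$ is comparable to $|x-x'|$.

*Step 1: splitting the kernel.* Put $\bar\kappa(s,s')=\min\{\kappa(s),\kappa(s')\}\ge0$ and $g(s,s',\tau)=G(\Phi_{\tau/2}s,\Phi_{-\tau/2}s')$. For $R\ge0$ define

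$$S_R(s,s',\tau)=\bar\kappa\,(g-R)_+,\qquad L_R(x,x')=K(x,x')J(x)J(x')-S_R(s,s',t-t').$$

Both terms of $L_R$ are symmetric in $x,x'$. The two points occurring in $g(s,s',t-t')$ are the images of $x,x'$ under $\Phi_{-(t+t')/2}$. Thus (4) and the Hölder continuity of $\beta,\eta,J$ yield

$$L_R=L_0+\bar\kappa\min\{g,R\},\qquad|L_0(x,x')|\le C(r+|t|)^{1/2}k(r). \tag{21}$$

The function $\bar\kappa\min\{g,R\}$ is continuous on $N\times N$, with value $\kappa(s)R$ on the diagonal. The function $L_0$ is continuous off the diagonal, and we set $L_0=0$ on it. Diagonal values matter only for $n=2$.

*Step 2: $L_R$ passes to the limit.* If $z_j$ has the profile $\zeta$, we claim that

$$\varepsilon_j^{-2}\iint L_R\,z_j(x)z_j(x')\,dx\,dx'\to\int_\Sigma\!\int_\Sigma L_R\,\zeta(s)\zeta(s')\,ds\,ds'. \tag{22}$$

For continuous kernels this follows from Lemma 5, since the product measures converge weakly-star. Using a continuous cut-off in $r$, it remains to show that the part of $L_0$ with $r<\delta$ is uniformly negligible as $\delta\to0$.

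By (21) and (12), for $\delta\le1$,

$$\int_{|t'|\le|t|,\ r<\delta}|L_0|\,dx'\le C\delta^{1/4}|t|+C|t|^{1/2}\int_0^{\min\{\delta,2|t|\}}\log(2+1/\tau)\,d\tau\le C\delta^{1/4}|t|.$$

Here the last integral was bounded by $C\min\{\delta,2|t|\}^{3/4}$. By symmetry we may restrict the double integral to $|t'|\le|t|$, at the cost of a factor $2$, and there we use $|z_j(x')|\le1$. This gives

$$\iint_{r<\delta}|L_0|\,|z_j(x)|\,|z_j(x')|\,dx\,dx'\le C\delta^{1/4}M(z_j).$$

By (12), the corresponding part of the right side of (22) is at most $C\delta^{1/4}\|\zeta\|^2_{L_2(\Sigma)}$. This proves (22).

*Step 3: the first order term absorbs $S_R$.* Every layer satisfies

$$D_R(z):=2\int|z(x)|\,\Big|\int_0^t\!\!\int_\Sigma S_R(s,s',\tau)\,ds'd\tau\Big|\,dx-\iint S_R(s,s',t-t')z(x)z(x')\,dx\,dx'\ge0. \tag{23}$$

Indeed, $S_R\ge0$, and $z(x)z(x')\le0$ if $tt'<0$. By symmetry, the integral over $tt'>0$ is twice the integral over those pairs with $t'$ between $0$ and $t$. For these we use $|z(x')|\le1$ and substitute $\tau=t-t'$.

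Define $P_R$ by $tP_R=\sigma J-2\int_0^t\int_\Sigma S_R\,ds'd\tau$. Then

$$E(z)=\int P_R|t||z|\,dx-\iint L_R\,z(x)z(x')\,dx\,dx'+D_R(z). \tag{24}$$

By (14),

$$tP_R=\sigma(J-1)+\int_0^t\Big(V+2\int_\Sigma L_R(\cdot,s')\,ds'+2(1-J)\int_\Sigma K(\cdot,s')\,ds'\Big)(s,\tau)\,d\tau .$$

For $t'=0$, (21) reads $|L_0|\le Cr^{1/2}k(r)$. By (12), $\int_\Sigma L_R(\cdot,s')\,ds'$ is therefore continuous on $N$. The last term of the integrand is $O(|\tau|\log(2+1/|\tau|))$. Hence $P_R$ is continuous on $N$, and

$$P_R(s,0)=V(s)+2\int_\Sigma L_R(s,s')\,ds'.$$

*Step 4: proof of (i).* Choose $c_0>0$ with $\sigma J/t\ge2c_0$. The functions $P_R$ increase with $R$, and there are three cases.

- If $t\ne0$, then $P_R(s,t)\to\sigma J/t$ as $R\to\infty$.
- If $\kappa(s)=0$, then $S_R(s,\cdot,\cdot)=0$, so $P_R(s,0)\ge2c_0$ by continuity.
- If $\kappa(s)>0$, then $P_R(s,0)\to\infty$, since $\int_\Sigma\bar\kappa\min\{G,R\}\,ds'\to\infty$.

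The increasing open sets $\{P_R>c_0\}$ thus cover the compact set $N$. Consequently $P_R>c_0$ on $N$ for all large $R$. Together with (22)–(24), this proves the assertion for $\zeta=0$.

For general $\zeta$, fix such an $R$ and $\theta\in(0,1)$. Choose $\tau>0$ with $P_R(s,t)\ge\theta P_R(s,0)$ for $|t|\le\tau$. The layers $z_j1_{\{|t|\le\tau\}}$ still have the profile $\zeta$, because the discarded mass is at most $M(z_j)/\tau$. By (20) and weak lower semicontinuity,

$$\liminf\varepsilon_j^{-2}\int P_R|t||z_j|\,dx\ge\frac\theta2\int_\Sigma P_R(s,0)\zeta^2ds.$$

Letting $\theta\to1$ and using (22)–(24), we obtain

$$2\liminf\varepsilon_j^{-2}E(z_j)\ge\int_\Sigma V\zeta^2ds+\int_\Sigma\!\int_\Sigma L_R\,\big(\zeta(s)-\zeta(s')\big)^2ds\,ds'.$$

For $s\ne s'$, $L_R(s,s')$ increases to $K(s,s')$. Monotone convergence completes (i).

*Step 5: proof of (ii).* We have $\int z_\varepsilon\,dt=\varepsilon\zeta_\varepsilon$ and $\int|t||z_\varepsilon|\,dt=\varepsilon^2\zeta_\varepsilon^2/2$, so the profile is $\zeta$. Take $R=0$ in (24). After division by $\varepsilon^2$, the sum of the first two terms tends to

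$$\tfrac12\int_\Sigma V\zeta^2ds+\tfrac12\iint L_0\,(\zeta(s)-\zeta(s'))^2ds\,ds'.$$

Let $\Psi_{ss'}''=S_0(s,s',\cdot)$ with $\Psi_{ss'}(0)=\Psi_{ss'}'(0)=0$. Put $a=-\varepsilon\zeta_\varepsilon(s)$ and $a'=-\varepsilon\zeta_\varepsilon(s')$. Then

$$\int_0^a\!\!\int_0^{a'}S_0(s,s',t-t')\,dt'dt=\Psi_{ss'}(a)+\Psi_{s's}(a')-\Psi_{ss'}(a-a').$$

The first term in (23) equals $2\iint\Psi_{ss'}(a)\,ds\,ds'$. Hence $D_0(z_\varepsilon)=\iint\Psi_{ss'}(a-a')\,ds\,ds'$.

The integrand vanishes for $s=s'$. For $s\ne s'$,

$$\varepsilon^{-2}\Psi_{ss'}(a-a')\to\tfrac12\bar\kappa\, G(s,s')(\zeta(s)-\zeta(s'))^2 .$$

By (4), the left side is bounded by a constant times this limit, which is integrable because $q(\zeta)<\infty$. Since $L_0+\bar\kappa G=K$ for $s\neq s'$, dominated convergence proves (ii). □

The other terms of the expansion have ordinary limits.

**Lemma 7** *Let $u_j\in\mathcal U^{ad}$ have the splittings $(v_j,z_j)$. Suppose that $v_j/\varepsilon_j\rightharpoonup v$ in $L_2(\Gamma)$ and that $z_j$ has the profile $\zeta$. Then*

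$$F(u_j)-F(u_0)=E(z_j)+\int_\Gamma e_j^r\,dS+\tfrac12\varepsilon_j^2Q_0(v,\zeta)+o(\varepsilon_j^2). \tag{25}$$

**Proof:** Since $u_j\to u_0$ in $L_1(\Gamma)$, the functions $h_j=w_{u_j}-w_0$ tend to zero uniformly. Moreover, $d_{u_j}\to b_w$ and $H_{ww}(\cdot,u_j)\to H_{ww}$ boundedly in measure.

Write $\delta b=\beta z_j+f_j$ and $\delta H_w=\eta z_j+g_j$. Then $|f_j|+|g_j|\le C|v_j|$; on $N_{II}$ both vanish because the data are affine. Where $z_j=0$, we have $f_j=b_uv_j+O(v_j^2)$ and $g_j=H_{wu}v_j+O(v_j^2)$. Where $z_j$ and $v_j$ are both nonzero we have $|z_j|=1$, so this set has measure $O(\varepsilon_j)$. Therefore

$$f_j/\varepsilon_j\rightharpoonup b_uv,\qquad g_j/\varepsilon_j\rightharpoonup H_{wu}v\quad\text{in }L_2(\Gamma).$$

By Lemma 5, $\delta b/\varepsilon_j\to\beta\zeta\delta_\Sigma+b_uv$ in $W_2^{-1}(\Gamma)$. By (5), $h_j/\varepsilon_j$ is bounded and then precompact in $L_2(\Gamma)$, and each limit point solves (15). Hence $h_j/\varepsilon_j\to h$ in $L_2(\Gamma)$ and in $L_2(\Omega)$. It follows that $G(f_j+d_{u_j}h_j)/\varepsilon_j\rightharpoonup h^r$ in $W^1_2(\Gamma)$.

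The mixed term in (6) is

$$\int_\Gamma\delta H_wh_j\,dS=\int_\Gamma g_jh_j\,dS+\int_\Gamma\eta z_j\,G(f_j+d_{u_j}h_j)\,dS+\int_\Gamma\eta z_j\,G(\beta z_j)\,dS.$$

After division by $\varepsilon_j^2$, each of the first two integrals pairs a weakly with a strongly convergent sequence. Their limits are $\int_\Gamma H_{wu}vh\,dS$ and $\int_\Sigma\eta\zeta h^r\,ds$. The third integral is the quadratic part of $E(z_j)$. Now (25) follows from (6). □

We first obtain a necessary condition.

**Theorem 1** *Let (A1), (A2) hold, and let the broken extremal $u_0$ be optimal in an $L_1$-neighbourhood. Then $Q\ge0$ on $\mathcal C\times L_2(\Sigma)$. If $F(u)\ge F(u_0)+\alpha\|u-u_0\|^2_{L_1(\Gamma)}$ holds there with some $\alpha>0$, then $Q(v,\zeta)>0$ for all nonzero $(v,\zeta)\in\mathcal C\times L_2(\Sigma)$.*

**Proof:** We may assume $q(\zeta)<\infty$. Take $z_\varepsilon$ from Lemma 6(ii), and let $v^\varepsilon$ be $v$ truncated at $\pm\varepsilon^{-1/2}$. Put $v_\varepsilon=\operatorname{Proj}_{U(x)}(u_0+\varepsilon v^\varepsilon)-u_0$ where $z_\varepsilon=0$, and $v_\varepsilon=0$ elsewhere. For small $\varepsilon$, the control $u_\varepsilon=u_0+v_\varepsilon+[u]z_\varepsilon$ is admissible and has the splitting $(v_\varepsilon,z_\varepsilon)$.

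The sign conditions in $\mathcal C$ and dominated convergence give $v_\varepsilon/\varepsilon\to v$ in $L_2(\Gamma)$. Since $H_uv_\varepsilon=0$ and $|v_\varepsilon|\le\varepsilon^{1/2}$, we get $\varepsilon^{-2}\int e^r\,dS\to\frac12\int H_{uu}v^2dS$. By Lemmas 6 and 7,

$$\frac{F(u_\varepsilon)-F(u_0)}{\varepsilon^2}\to\tfrac12Q(v,\zeta),\qquad\text{while}\qquad\frac{\|u_\varepsilon-u_0\|_{L_1(\Gamma)}}{\varepsilon}\to\|v\|_{L_1(\Gamma)}+\int_\Sigma|[u]\zeta|\,ds. \tag{26}$$

Both assertions follow. □

We come to the main result.

**Theorem 2** *Let (A1), (A2) hold, and let $u_0$ be a broken extremal in the sense of Definition 3. The following statements are equivalent.*

*(a) There are $\alpha>0$ and a strong neighbourhood of $u_0$ in which*

$$F(u)\ge F(u_0)+\alpha\,\gamma(u). \tag{27}$$

*(b) There are $\alpha>0$ and an $L_1$-neighbourhood of $u_0$ in which (27) holds.*

*(c) There is $c>0$ with*

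$$|\sigma|\ge c|t|\ \text{ on }N,\qquad e(x,u)\ge c|u-u_0(x)|^2\ \text{ for all }u\in U(x)\text{ and almost all }x\notin N, \tag{28}$$

*and*

$$Q(v,\zeta)>0\quad\text{for all }(v,\zeta)\in\mathcal C\times L_2(\Sigma),\ (v,\zeta)\ne0. \tag{29}$$

**Remark:** If $\beta\eta\ne0$ on $\Sigma$ and $t_0$ is small, the first part of (28) holds automatically by Lemma 4.

**Proof:** Clearly (a) implies (b). Assume (b). Then (29) follows from Theorem 1. By Corollary 1, for each $\hat u\in\mathcal U^{ad}$ the excess $e(\cdot,\hat u)$ is almost everywhere at least $\alpha$ times the integrand of $\gamma(\hat u)$. Choosing for $\hat u$ the unused branch on $N$ gives the first part of (28). The controls $u_a+\theta(u_b-u_a)$ with rational $\theta$ give the second.

Now assume (c), and suppose that (a) fails. Then there are $u_j\in\mathcal U^{ad}$ with $w_{u_j}\to w_0$ uniformly and

$$F(u_j)-F(u_0)<\varepsilon_j^2/j,\qquad\varepsilon_j^2:=\gamma(u_j)>0.$$

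By (28) and (10), $e^r_j\ge cv_j^2$ on all of $\Gamma$, and $\int e(\cdot,u_j)\,dS\ge c\varepsilon_j^2$. Hence (6) gives

$$c\varepsilon_j^2\le\varepsilon_j^2/j+C\|w_{u_j}-w_0\|_{C(\overline\Omega)},$$

so $\varepsilon_j\to0$. For a subsequence, $v_j/\varepsilon_j\rightharpoonup v$ and $z_j$ has a profile $\zeta$. Lemma 6(i) bounds $\varepsilon_j^{-2}E(z_j)$ from below. By (25), therefore, $\int e_j^r\,dS\le C\varepsilon_j^2$.

We show that $v\in\mathcal C$. Let $A_j=\{z_j=0,\ |v_j|\le\varepsilon_j^{1/2}\}$. The set $\{v_j\ne0\}\setminus A_j$ has measure $O(\varepsilon_j)$, so $\tilde v_j=1_{A_j}v_j/\varepsilon_j\rightharpoonup v$. On $A_j$ we have $v_j=u_j-u_0$. Thus $\tilde v_j$ satisfies the sign conditions of $\mathcal C$, and it vanishes on $N_{II}$. The same is then true of $v$. On $A_j$ we also have

$$e_j^r=H_uv_j+\tfrac12H_{uu}v_j^2+O(\varepsilon_j^{1/2}v_j^2),\qquad H_uv_j\ge0.$$

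It follows that $\|H_u\tilde v_j\|_{L_1(\Gamma)}\le C\varepsilon_j$, whence $H_uv=0$.

On $\Gamma_0=\{H_u=0,\ u_a<u_b\}$, (8) implies $H_{uu}\ge0$. Outside $\Gamma_0$ we have $v=0$. Since $e_j^r\ge0$ everywhere,

$$\liminf\varepsilon_j^{-2}\int_\Gamma e_j^r\,dS\ge\liminf\tfrac12\int_{\Gamma_0}H_{uu}\tilde v_j^2\,dS\ge\tfrac12\int_\Gamma H_{uu}v^2dS.$$

Together with (25) and Lemma 6(i), this gives $Q(v,\zeta)\le0$. By (29), $v=0$ and $\zeta=0$. But then (25) and the second assertion of Lemma 6(i) yield

$$F(u_j)-F(u_0)\ge c_0M(z_j)+c\|v_j\|^2-o(\varepsilon_j^2)\ge c\,\varepsilon_j^2$$

for large $j$, a contradiction. □

In particular, (c) makes $u_0$ a strict local minimizer in every $L_p(\Gamma)$, $1\le p\le\infty$. The competitors may jump anywhere.

## 5 Remarks

We first recover the sufficiency theorems of [7] for smooth $\Gamma$.

**Corollary 2** *Let (A1), (A2) hold with constant bounds $u_a<u_b$, and let $H_u\,(u-u_0)\ge0$ a.e. for all $u\in\mathcal U^{ad}$. Let $Q$ be formed with $\Sigma=\emptyset$. Suppose that, for some $\varepsilon,\delta>0$, $Q(u-u_0)\ge\delta\|u-u_0\|^2$ for all $u\in\mathcal U^{ad}$ which equal $u_0$ on $\Gamma_\varepsilon=\{|H_u|\ge\varepsilon\}$. Then, for some $\alpha>0$,*

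$$F(u)\ge F(u_0)+\alpha\big(\|u-u_0\|^2+\|w_u-w_0\|^2_{W^1_2(\Omega)}\big)$$

*in an $L_\infty$-neighbourhood of $u_0$. If $H$ is a convex polynomial of degree at most two in $u$, the same holds in a strong neighbourhood.*

**Proof:** Use perturbations supported in $O_\rho\setminus\Gamma_\varepsilon$. As in Corollary 1, the terms of $Q$ containing $h$ are $o(|O_\rho|)$. Hence $H_{uu}\ge\delta$ a.e. outside $\Gamma_\varepsilon$. By Taylor's formula there is $\rho_0>0$ such that $e(x,u)\ge c|u-u_0(x)|^2$ for almost all $x\in\Gamma$ and all $u\in U$ with $|u-u_0(x)|\le\rho_0$. In the polynomial case this holds for all $u\in U$.

Intersect $U$ with $[u_0-\rho_0,u_0+\rho_0]$ if necessary, which does not change $\mathcal C$. Then (8) and (28) hold with $\Sigma=\emptyset$. Each $v\in\mathcal C$ vanishes on $\Gamma_\varepsilon$ and is the $L_2$-limit of $(\operatorname{Proj}_U(u_0+\tau v)-u_0)/\tau$ as $\tau\downarrow0$. So (29) holds, and Theorem 2 applies. □

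Next we explain why the two terms of $E$ cannot be estimated separately. Suppose that $\kappa\not\equiv0$ on $\Sigma$, and take $\zeta\equiv1$ in Lemma 6(ii). By Lemma 4, $-\int\sigma z_\varepsilon\,dS$ is comparable to $\varepsilon^2\log(1/\varepsilon)$, whereas $E(z_\varepsilon)=O(\varepsilon^2)$. The quadratic term is therefore not bounded below by a multiple of $-\|z_\varepsilon\|^2_{L_1}$, as the conditions of [8] and [10] require.

**Example.** An infinite slope of $\sigma$ does not make a jump stable. Let $\Omega$ be the unit ball, and take

$$U=[-1,1],\quad\varphi=0,\quad b=u,\quad\psi=-(w+\lambda x_n)u+\mu(1-u^2),\qquad\lambda\ge0,\ \mu>0.$$

For $u_0=\operatorname{sgn}x_n$ we have $y_0=-w_0$. The state $w_0$ is odd in $x_n$ and, by the maximum principle, has the sign of $x_n$. Thus $H=-(2w_0+\lambda x_n)u+\mu(1-u^2)$, and $u_0$ is a broken extremal of type I whose jump set is the equator. Here $\beta=2$, $\eta=-2$, $K=4G$, $\sigma=4w_0+2\lambda x_n$, and (28) holds. Since $|H_u|\ge2\mu$, we have $\mathcal C=\{0\}$, and the hypothesis of [7] is satisfied for every $\lambda\ge0$.

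Let $X$ be the unit meridian field near $\Sigma$. On the meridian through $s\in\Sigma$, it agrees with the generator of the rotations in the plane spanned by $s$ and the $x_n$-axis. This generator commutes with $G$. On that meridian, therefore, $Xw_0=2\int_\Sigma G(\cdot,s')\,s\cdot s'\,ds'$. Since $2s\cdot s'-2=-|s-s'|^2$, we obtain

$$Q(0,\zeta)=2(\lambda-\lambda_*)\int_\Sigma\zeta^2ds+4\iint_{s\neq s'} G(s,s')(\zeta(s)-\zeta(s'))^2ds\,ds',$$

where

$$\lambda_*=2\int_{\Sigma\setminus\{s\}} G(s,s')|s-s'|^2ds'>0$$

does not depend on $s$. For $\lambda>\lambda_*$, Theorem 2 shows that $u_0$ is optimal in a strong neighbourhood. For $0\le\lambda<\lambda_*$, Theorem 1 with $\zeta\equiv1$ shows that $u_0$ is not locally optimal in any $L_p(\Gamma)$ with $p<\infty$.

Finally we ask how much of Definition 3 follows from optimality. Note that the product $\beta\eta$ does not depend on the labelling of the branches.

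**Theorem 3** *Let (A1), (A2) hold, let $u_0$ be optimal in an $L_1$-neighbourhood, and let $x_0$ be a switching point with $\beta\eta(x_0)<0$. Then, near $x_0$, the set $\{\sigma=0\}$ has measure zero, $u_0=u^\pm$ a.e. on $\{\pm\sigma>0\}$, and $\{\sigma>0\}$ has finite perimeter. If $n=2$, then $x_0$ is an isolated zero of $\sigma$, and $\sigma$ changes sign there.*

**Proof:** Let $O\subset\Gamma$ be a small ball about $x_0$. By (8), $u_0=u^-+\chi[u]$ on $O$, where $\chi$ has values in $\{0,1\}$ for type I and in $[0,1]$ for type II. Moreover, $\chi=1$ where $\sigma>0$ and $\chi=0$ where $\sigma<0$. Call $z$ *feasible* if it vanishes outside $O$ and $\chi+z$ again has such values. For $u=u_0+[u]z$ we then have $e=-\sigma z$, $\delta b=\beta z$ and $\delta H_w=\eta z$.

If $z$ has one sign, positivity of the kernel gives $\|\beta z\|_{-1}+\|\eta z\|_{-1}\le C\|z\|_{-1}$. By (7) and optimality, all feasible $z$ of one sign satisfy

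$$E^*(z):=E(z)+C_0\|z\|^2_{-1}=-\int\sigma z\,dS-\iint K^*z(x)z(x')\,dS\,dS'\ge0. \tag{30}$$

Here $K^*=K-C_0G_2$, where $G_2$ is the kernel of $G^2$, and $C_0$ stays fixed when $O$ shrinks. By (4), $G_2=o(k(|x-x'|))$ at the diagonal, while $K\ge ck$ on $O\times O$. We shrink $O$ so that $K^*\ge1$. Applying (30) to $(1-\chi)1_{\{\sigma=0\}}$ and to $-\chi1_{\{\sigma=0\}}$ on $O$ shows that $\{\sigma=0\}\cap O$ is a null set.

Let $X$ be a smooth tangential field supported in $O$, extended to $\overline\Omega$ with support near $x_0$. Put $u_\tau=u_0\circ\Phi_\tau\in\mathcal U^{ad}$. The function $w_{u_\tau}\circ\Phi_{-\tau}$ solves a boundary value problem with the fixed control $u_0$ and with coefficients of class $C^2$ in $\tau$. At $\tau=0$ its linearization is an isomorphism from $W^1_p(\Omega)$ onto $W^1_{p'}(\Omega)^*$, $p>n$; compare [7, Lemma 1]. By the implicit function theorem, $\tau\mapsto F(u_\tau)$ is $C^2$ near $0$. It has a local minimum at $0$, so $F(u_\tau)-F(u_0)\le C\tau^2$.

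Put $z=\chi\circ\Phi_\tau-\chi$. A change of variables gives $|\int zf\,dS|\le C|\tau|\,\|f\|_{W^1_1(O)}$. Since $\beta,\eta\in W_2^1(O)$,

$$\Big|\int z\,dS\Big|+\|z\|_{-1}+\|\beta z\|_{-1}+\|\eta z\|_{-1}\le C|\tau|.$$

Furthermore, $u_\tau=u_0+[u]z+v$, where $v(x)$ is one of the differences $u^\pm(\Phi_\tau x)-u^\pm(x)$. Thus $\|v\|\le C|\tau|$, and $v\to0$ uniformly. Lemma 3 gives $e(\cdot,u_\tau)\ge-\sigma z$, and we have $\delta b=\beta z+O(|v|)$ and $\delta H_w=\eta z+O(|v|)$. Now (7) implies $E^*(z)\le C\tau^2$.

Write $z=z_+-z_-$ with $z_\pm\ge0$. Both $z_+$ and $-z_-$ are feasible, so (30) yields

$$C\tau^2\ge E^*(z_+)+E^*(-z_-)+2\iint K^*z_+(x)z_-(x')\,dS\,dS'\ge2\|z_+\|_{L_1}\|z_-\|_{L_1}.$$

Hence $\|z\|_{L_1}^2=(\int z\,dS)^2+4\|z_+\|_{L_1}\|z_-\|_{L_1}\le C\tau^2$. So $X\chi$ is a finite measure for each such $X$, and $\chi$ has bounded variation near $x_0$.

For $n=2$ it follows that $\chi$ is constant on each side of $x_0$, close to $x_0$. The computation in Lemma 4 is local and applies there. If the two constants were equal, it would show that $\sigma$ is $C^1$ near $x_0$. Having one sign, $\sigma$ would be $o(|x-x_0|)$. Changing the branch on an arc of length $\varepsilon$ at $x_0$ would then give $E^*\le o(\varepsilon^2)-\varepsilon^2$, contrary to (30). Thus $\chi$ jumps at $x_0$, and Lemma 4 gives $|\sigma|\ge c|x-x_0|$ nearby. □

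In the plane we can now dispense with any hypothesis on the set of jumps. We assume instead:

**(A3)** $n=2$, the bounds $u_a<u_b$ are constant, and $\varphi,\psi,b$ are locally $C^{2,1}$ in all variables. At each $x\in\Gamma$, either $H(x,\cdot)$ has a unique minimizer and it is nondegenerate, or $x$ is a switching point with $\beta\eta(x)<0$.

**Theorem 4** *Let (A1)–(A3) hold, and let $\Sigma$ be the set of all switching points. The following statements are equivalent.*

*(a) $F(u)\ge F(u_0)+\alpha\|u-u_0\|^2_{L_1(\Gamma)}$ holds in an $L_1$-neighbourhood of $u_0$, with some $\alpha>0$.*

*(b) $\Sigma$ is finite, $u_0$ is a broken extremal with jump set $\Sigma$, and (29) holds.*

*In this case (27) holds in a strong neighbourhood.*

**Proof:** As in Lemma 3, the points with a unique nondegenerate minimizer form an open set. On it, $H$ grows quadratically about its minimizer, locally uniformly. In particular, $\Sigma$ is compact.

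Assume (a). Near a switching point, all other switching points are zeros of $\sigma$. By Theorem 3, $\Sigma$ is discrete, hence finite, and $u_0$ changes branch at each of its points. Theorem 1 gives (29).

Assume (b). For small $t_0$, (28) holds on $N$ by Lemma 4, and outside $N$ by compactness. Theorem 2 gives (27) in a strong neighbourhood, and this implies (a). □

For $n\ge3$, Theorem 3 gives only finite perimeter, so the Lipschitz regularity in Definition 3 remains a hypothesis. Jump sets with junctions or with a boundary are not covered, and neither are singular arcs.
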